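# Worst-Case Excess Risk of Diffusion Adaptation over Every Symmetric Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the worst-case steady-state excess risk of constant step-size diffusion adaptation for strongly convex risks with a common minimizer. The result holds for every symmetric combination matrix, every condition number $\kappa$, and every step-size up to half the standard stability limit. It is expressed through a fixed-point equation with one scalar unknown per node. The worst case is at most of order $\mu\sigma_v^2\ln(2\kappa)$ divided by an effective number of neighbors, whereas the bound of Towfic, Chen, and Sayed is of order $\mu\sigma_v^2\kappa$. Vertex-transitive networks attain the logarithm, while some irregular networks avoid it.

## 1 Introduction

Agents that learn continuously over a network act on their current estimates. A performance guarantee should therefore control the risk of these estimates, without averaging the iterates over time or across agents. It should also quantify how much the topology helps and how much ill-conditioning hurts.

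In [1], the steady-state excess risk of diffusion adaptation [2] is bounded by $\kappa\mu\sigma_v^2/4$, where $\mu$ is the step-size and $\sigma_v^2$ the noise level. This bound shows no gain from cooperation. In [3], the gain is evaluated to first order in $\mu$ for a fixed problem, assuming additional smoothness and a convergent noise covariance. In [4, 5], the time-averaged risk of the network average is bounded; the analysis in [5] uses the whole spectrum of the combination matrix, although its rates still involve the spectral gap. In [6], the gap is replaced by an effective number of neighbors, and in [7] the stationary bias and variance are expanded in $\mu$. The last-iterate bounds of [6, 7] concern distances to the minimizer, and converting these into risks can lose a factor $\kappa$. In [8], the risk of the last local iterate is bounded for decaying step-sizes and bounded subgradients.

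For a single learner, the last iterate is known to suffer a logarithmic loss [9]. Its exact worst case on smooth convex functions is found in [10] and extended to proximal iterations in [11].

In this work, we obtain matching upper and lower bounds for each individual symmetric network, with no condition on the spectral gap or on third derivatives. The upper bound uses the Moreau envelope, as in [10, 11], applied to a modification of the energy introduced in [12] for symmetric neural networks. The lower bound uses convex interpolation [13], orthogonal noise directions as in [10], and successive activation of coordinates as in [9]. The main new ingredient is a nonlinear equation on the network that governs both bounds.

Sections 2 and 3 describe the problem and the algorithm. Section 4 states and proves the result, and Section 5 evaluates it on examples. Random vectors are written in **boldface**, and inequalities between vectors are entrywise. The symbols $\lesssim$ and $\asymp$ hide only absolute constants.

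## 2 Problem Formulation

Each of $N$ nodes has a risk function $J_k:\mathbb R^M\to\mathbb R$. The risks may differ, but they share a minimizer $w^o$. Node $k$ holds the estimate $\boldsymbol w_{k,i}$ at time $i$. As in [1], performance is measured by

$$ER(i)\triangleq\frac1N\sum_{k=1}^N\big[J_k(\boldsymbol w_{k,i})-J_k(w^o)\big].\tag{1}$$

We seek the largest possible value of $\limsup_{i\to\infty}\mathbb E\,ER(i)$ on a given network. Without loss of generality, $w^o=0$ and $J_k(0)=0$.

## 3 Diffusion Optimization

**Algorithm 1 (Diffusion Adaptation [1, 2]).** Let $A=[a_{\ell k}]$ be a nonnegative matrix, supported on the network, whose columns sum to one. Starting from deterministic estimates, repeat for $i\ge1$:

$$\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}-\mu\big(\nabla J_k(\boldsymbol w_{k,i-1})+\boldsymbol v_{k,i}\big),\qquad \boldsymbol w_{k,i}=\sum_{\ell}a_{\ell k}\boldsymbol\psi_{\ell,i},\tag{2}$$

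where $\boldsymbol v_{k,i}$ is the gradient noise.

We take $A$ to be symmetric, as are the Metropolis weights used in [1]. Its eigenvalues $1=a_1\ge\dots\ge a_N\ge-1$ are otherwise unrestricted. Section 5 shows that symmetry cannot be dropped.

## 4 Excess Risk Analysis

The first two assumptions are those of [1]. The third holds when the nodes sample independently, and we also give the result without it.

**Assumption 1.** *Each $J_k$ is $C^2$, with $\lambda_{\min}I\le\nabla^2J_k(w)\le\lambda_{\max}I$ and $\lambda_{\min}>0$.* □

**Assumption 2.** *With $\mathcal W_i$ denoting the history of all estimates up to time $i$,*

$$\mathbb E\{\boldsymbol v_{k,i}\mid\mathcal W_{i-1}\}=0,\qquad \mathbb E\{\|\boldsymbol v_{k,i}\|^2\mid\mathcal W_{i-1}\}\le\alpha\|\boldsymbol w_{k,i-1}-w^o\|^2+\sigma_v^2.\qquad\square$$

**Assumption 3.** *$\mathbb E\,\boldsymbol v_{k,i}^{\mathsf T}\boldsymbol v_{\ell,i}=0$ for $k\ne\ell$.* □

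We consider the step-size range of [1]:

$$0<\mu<\mu_{\max}\triangleq\min\Big\{\frac{2\lambda_{\max}}{\lambda_{\max}^2+\alpha},\ \frac{2\lambda_{\min}}{\lambda_{\min}^2+\alpha}\Big\}.\tag{3}$$

Set

$$q=\mu\lambda_{\min},\quad h=\mu\lambda_{\max},\quad\kappa=h/q,\quad\theta=\min\{1,h\},\quad\rho=\max\{1-q,h-1\}.$$

Condition (3) is equivalent to $\rho^2+\mu^2\alpha<1$. Define $\bar\sigma^2=\sigma_v^2(1-\rho^2)/(1-\rho^2-\mu^2\alpha)$.

The network enters through the probability weights $\pi_t=\theta(1-\theta)^{t-1}$ and

$$G\triangleq\sum_{t\ge1}\pi_tA^t,\qquad\gamma_k\triangleq\sum_{t\ge1}\pi_t(A^{2t})_{kk},\qquad\Gamma\triangleq\frac1N\sum_k\gamma_k=\frac1N\sum_{j}\frac{\theta a_j^2}{1-(1-\theta)a_j^2}.$$

The matrix $G$ is symmetric and stochastic. The number $1/\Gamma\in[1,N]$ is the effective number of neighbors of [6] at decay $1-\theta$.

For $\delta\in(0,1]$, let $u=u(\delta)\in\mathbb R_+^N$ solve

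$$u_k=\sqrt{(1-\delta)^2(Gu)_k^2+\gamma_k},\qquad k=1,\dots,N.\tag{4}$$

The right side is a contraction in the maximum norm, so the solution is unique and can be computed by iteration. Define

$$V(\delta)\triangleq\|u(\delta)\|^2,\qquad\Lambda\triangleq\frac1N\int_{1/(2\kappa)}^1V(\delta)\,d\delta.\tag{5}$$

Finally, for fixed $A,\mu,\lambda_{\min},\lambda_{\max},\alpha,\sigma_v$, let $ER^\star$ be the supremum of $\limsup_i\mathbb E\,ER(i)$ over all dimensions, initial estimates, risks, and noises that satisfy the assumptions.

**Theorem 1 (Worst-Case Excess Risk).** *There are absolute constants $c_1,c_2>0$ such that, under Assumptions 1–3, for every symmetric $A$ and every $\mu$ satisfying (3),*

$$c_1\,\mu\sigma_v^2\,\Lambda\ \le\ ER^\star\ \le\ \frac{c_2}{(2-h)^5}\,\mu\bar\sigma^2\,\Lambda.\tag{6}$$

*In particular,*

$$ER^\star\asymp\mu\sigma_v^2\Lambda\qquad\text{for all }\mu\le\mu_{\max}/2.\tag{7}$$

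*Moreover,*

$$\frac\Gamma2\le\Lambda\le\frac\Gamma2\ln(4\kappa-1),\tag{8}$$

*with equality on the right when all $\gamma_k$ are equal. Under Assumptions 1–2 alone, (6) and (7) hold with $\Lambda$ replaced by $\frac12\ln(4\kappa-1)$.*

Thus the factor $\kappa$ in [1] becomes a logarithm with no further assumption on the noise. Uncorrelated noise gains at least the additional factor $\Gamma$.

### 4.1 Preliminaries

Stack the estimates and noises into $\boldsymbol x_i$ and $\boldsymbol v_i$, and let $A$ act on stacked vectors as $A\otimes I_M$. Put $f(x)=\mu\sum_kJ_k(x_k)$ and $Sx=A(x-\nabla f(x))$. Then

$$\boldsymbol x_i=S\boldsymbol x_{i-1}-\mu A\boldsymbol v_i,\qquad ER(i)=\frac{f(\boldsymbol x_i)}{\mu N}.\tag{9}$$

For any $x,y$, we have $\nabla f(x)-\nabla f(y)=H(x-y)$ with $H$ symmetric, block diagonal, and $qI\le H\le hI$. Hence the nonlinear map $S$ is $\rho$-Lipschitz. Also $S0=0$ and $\|\nabla f\|^2\le2hf$.

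As in [2], Jensen's inequality gives

$$\max_k\mathbb E\|\boldsymbol w_{k,i}\|^2\le(\rho^2+\mu^2\alpha)\max_k\mathbb E\|\boldsymbol w_{k,i-1}\|^2+\mu^2\sigma_v^2.$$

Therefore

$$\sup_i\mathbb E\|\boldsymbol x_i\|^2<\infty,\qquad\limsup_i\mathbb E\|\boldsymbol v_{k,i}\|^2\le\bar\sigma^2.\tag{10}$$

Define $R_\delta=(I-(1-\delta)G)^{-1}$ and $K_\delta=\theta\sum_{t\ge1}(1-\delta\theta)^{t-1}A^t$. From $G=\theta A(I-(1-\theta)A)^{-1}$ we obtain

$$R_\delta=I+(1-\delta)K_\delta,\qquad K_\delta=GR_\delta.\tag{11}$$

Let $p=p(\delta)=u-(1-\delta)Gu$. By (4),

$$p\ge0,\qquad u=R_\delta p,\qquad p_k^2+2(1-\delta)p_k(Gu)_k=\gamma_k.\tag{12}$$

For $s\in\mathbb R_+^N$, write $P_\delta(s)$ for the solution of (4) with $s_k^2$ in place of $\gamma_k$.

**Lemma 1 (Fixed Point).** *The map $P_\delta$ is monotone, positively homogeneous, and subadditive, and*

$$P_\delta\big((1-\delta)Gs\big)\le P_\delta(s).\tag{13}$$

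*For $0<\delta\le\delta'\le1$,*

$$R_{\delta'}\,p(\delta)\le u(\delta'),\qquad V(\delta')\le V(\delta)\le(\delta'/\delta)^2V(\delta').\tag{14}$$

*Proof.* Let $\Psi_s(w)_k=\sqrt{(1-\delta)^2(Gw)_k^2+s_k^2}$. This is a monotone contraction on $\mathbb R_+^N$. Hence $w\le\Psi_s(w)$ implies $w\le P_\delta(s)$, and likewise with both inequalities reversed. This comparison gives monotonicity in $s$ and in $\delta$. Homogeneity is immediate, and subadditivity follows from $\Psi_{s+s'}(w+w')\le\Psi_s(w)+\Psi_{s'}(w')$.

For (13), let $w=P_\delta((1-\delta)Gs)$ and $w'_k=\sqrt{w_k^2+s_k^2}$. The triangle inequality in $\mathbb R^2$ gives $w\le(1-\delta)Gw'$. Thus $w'\le\Psi_s(w')$, and $w\le w'\le P_\delta(s)$.

For (14), let $p=p(\delta)$ and $w=R_{\delta'}p$. The Neumann series shows that $0\le w\le u(\delta)$. By (12),

$$w_k^2-(1-\delta')^2(Gw)_k^2=p_k^2+2(1-\delta')p_k(Gw)_k\le\gamma_k,$$

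so $w\le u(\delta')$. Finally, $u(\delta)=w+(\delta'-\delta)GR_\delta w$ and $\|R_\delta\|\le1/\delta$, whence $\|u(\delta)\|\le(\delta'/\delta)\|w\|$. □

By (14), $\delta V(\delta)$ changes by a bounded factor whenever $\delta$ does. We may therefore compare (5) with a Riemann sum in $\ln\delta$:

$$\sum_{j=0}^D\delta_jV(\delta_j)\asymp N\Lambda,\qquad\delta_j=\delta_0B^{-j},\tag{15}$$

whenever $\delta_0\le1$ and $B>1$ are absolute constants and $\kappa\delta_D\asymp1$.

### 4.2 Upper bound

We first bound how far the noise can move the network from its noiseless trajectory in $T$ steps. Let $\boldsymbol d_{i,T}=\boldsymbol x_i-S^T\boldsymbol x_{i-T}$, where $S^T$ is the $T$-fold iterate of $S$. Define

$$m_k(T)=\limsup_i\big(\mathbb E\|(\boldsymbol d_{i,T})_k\|^2\big)^{1/2}.$$

These numbers are bounded in $T$ by (10), and $m(0)=0$.

**Lemma 2 (Deviation).** *If $\delta\le1/4$ and $\delta\theta T\le1$, then $\|m(T)\|^2\le27^2\mu^2\bar\sigma^2V(\delta)/\theta$.*

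*Proof.* Put $s_k^2=\mu^2\bar\sigma^2\gamma_k/\theta$ and $\bar m_k^2=\sum_{t\ge1}\pi_tm_k(t)^2$.

*Step 1: a recursion valid for every $T\ge1$.* Each matrix $I-H$ equals $(1-\theta)I+\theta U$, where $U=I-H/\theta$ is block diagonal and $\|U\|\le1$. Unrolling (9) gives $\boldsymbol d_{i,T}=\boldsymbol y+\boldsymbol z$, where

$$\boldsymbol y=\sum_{t=1}^T\pi_tA^t\boldsymbol U_t\boldsymbol d_{i-t,T-t},\qquad\boldsymbol z=-\mu\sum_{t=1}^T(1-\theta)^{t-1}A^t\boldsymbol v_{i-t+1},$$

and the $\boldsymbol U_t$ are matrices of this type. At node $k$,

$$\|(\boldsymbol d_{i,T})_k\|^2\le\|\boldsymbol y_k\|^2+2\boldsymbol z_k^{\mathsf T}(\boldsymbol d_{i,T})_k.$$

To bound the last term, let

$$\boldsymbol\xi_t=-\mu(A^t\boldsymbol v_{i-t+1})_k,\qquad\boldsymbol\Delta_t=\mathbb E\{\boldsymbol w_{k,i}\mid\mathcal W_{i-t+1}\}-\mathbb E\{\boldsymbol w_{k,i}\mid\mathcal W_{i-t}\}.$$

By (9), $\boldsymbol\xi_t$ is $\mathcal W_{i-t+1}$-measurable, and it has mean zero given $\mathcal W_{i-t}$. Hence

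$$\mathbb E\,\boldsymbol z_k^{\mathsf T}(\boldsymbol d_{i,T})_k=\sum_{t=1}^T(1-\theta)^{t-1}\mathbb E\,\boldsymbol\xi_t^{\mathsf T}\boldsymbol\Delta_t.\tag{16}$$

Assumption 3 and (10) give

$$\limsup_i\sum_{t=1}^T(1-\theta)^{t-1}\mathbb E\|\boldsymbol\xi_t\|^2\le\mu^2\bar\sigma^2\sum_{t\ge1}(1-\theta)^{t-1}(A^{2t})_{kk}=s_k^2.\tag{17}$$

The $\boldsymbol\Delta_t$ are orthogonal, and conditional expectation is the best mean-square predictor. Thus $\sum_{r\le t}\mathbb E\|\boldsymbol\Delta_r\|^2\le\mathbb E\|(\boldsymbol d_{i,t})_k\|^2$ for $t\le i$. The reverse Fatou lemma, which applies by (10), yields

$$\limsup_i\sum_{r=1}^T(1-\theta)^{r-1}\mathbb E\|\boldsymbol\Delta_r\|^2=\limsup_i\sum_{t\ge1}\pi_t\sum_{r\le\min(t,T)}\mathbb E\|\boldsymbol\Delta_r\|^2\le\bar m_k^2.$$

Applying Cauchy–Schwarz to (16) and Minkowski's inequality to $\boldsymbol y_k$, we conclude that

$$m_k(T)^2\le\Big(\sum_{t=1}^T\pi_tA^tm(T-t)\Big)_k^2+2s_k\bar m_k.\tag{18}$$

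*Step 2: bounding $\bar m$.* Let $\varrho=\sqrt{1-\theta}$ and $G'=\sum_t\pi_t\varrho^tA^t$. Average (18) over $T$ with weights $\pi_T$. Since $\sum_{T>t}\pi_Tm_\ell(T-t)^2=\varrho^{2t}\bar m_\ell^2$, Minkowski's inequality gives

$$\bar m_k^2\le(G'\bar m)_k^2+2s_k\bar m_k.$$

It follows that $\bar m\le G'\bar m+2s$. Now $(I-G')^{-1}=I+\theta\sum_{t\ge1}\varrho^tA^t$, which is nonnegative. By (11) and $\varrho\le1-\theta/2$, it is entrywise at most $2R_{1/2}$. Setting $\hat s=R_{1/2}s\ge s$, we obtain $\bar m\le4\hat s$, and so $2s_k\bar m_k\le9\hat s_k^2$.

Since $\hat s=s+G\hat s/2$ and $1-\delta\ge3/4$, Lemma 1 gives $P_\delta(\hat s)\le P_\delta(s)+\frac23P_\delta(\hat s)$. Therefore

$$w\triangleq P_\delta(3\hat s)\le9P_\delta(s)=9\mu\bar\sigma\,\theta^{-1/2}u(\delta).$$

*Step 3: comparison with $w$.* Let $e(T)$ be the positive part of $m(T)-w$. The sum in (18) is at most

$$(1-\delta)Gw+\Big[\delta Gw+\sum_{t=1}^T\pi_tA^te(T-t)\Big].$$

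Use the equation defining $w$ and the inequality $\sqrt{(a+b)^2+c}\le\sqrt{a^2+c}+b$ for $a,b,c\ge0$. They show that $e(T)$ is at most the bracket, so

$$\|e(T)\|\le\delta\|w\|+\sum_{t=1}^T\pi_t\|e(T-t)\|.$$

Conditioning on the first success in $T$ Bernoulli($\theta$) trials gives $\sum_{t=1}^T\pi_t(1+\theta(T-t))=\theta T$. Induction then yields $\|e(T)\|\le\delta(1+\theta T)\|w\|$. Under the hypotheses of the lemma, $\|m(T)\|\le3\|w\|$. □

The risk need not decrease along noiseless trajectories, so we need a substitute.

**Lemma 3 (Energy).** *Let $\beta=2-h$ and $\eta=\beta^2/72$. There is a $C^1$ function $\Phi$ with $\Phi(0)=0$ such that*

$$\Phi(x)\ge\frac\beta4f(x),\qquad\Phi(Sx)\le\Phi(x)-\eta\|\nabla\Phi(x)\|^2.$$

*Proof.* Let $\varphi=\frac12\|\cdot\|^2-f$, so that $S=A\nabla\varphi$. Write $x'=Sx$, $x''=Sx'$, $\Delta=x-x''$, and $\psi=\nabla\varphi(x)$. Define

$$E(x)=x^{\mathsf T}\psi-\varphi(x)-\varphi(x'),\qquad\Phi(x)=E(x)+\|\Delta\|^2/\beta.$$

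Here $E$ is the two-step energy of [12]. The added term allows $\varphi$ to be nonconvex.

Write $\nabla f(x)-\nabla f(x'')=H\Delta$. Symmetry of $A$ gives $x'^{\mathsf T}\nabla\varphi(x')=\psi^{\mathsf T}x''$. Together with convexity of $f$, this yields

$$E(x)-E(x')=\varphi(x'')-\varphi(x)-\psi^{\mathsf T}(x''-x)\ge\tfrac12\|\Delta\|^2-\Delta^{\mathsf T}H\Delta.$$

Also,

$$\|Sx-Sx''\|^2\le\|(I-H)\Delta\|^2\le\|\Delta\|^2-\beta\Delta^{\mathsf T}H\Delta.$$

Hence $\Phi(x)-\Phi(Sx)\ge\frac12\|\Delta\|^2$. Differentiation gives $\nabla E(x)=\nabla^2\varphi(x)\Delta$, and the map $x\mapsto\Delta$ is 2-Lipschitz. Therefore $\|\nabla\Phi\|\le(1+4/\beta)\|\Delta\|\le6\|\Delta\|/\beta$, which proves the second claim.

For the first claim, put $g=\nabla f(x)$, $g'=\nabla f(x')$, and $W=\psi^{\mathsf T}(I-A^2)\psi+\|g'\|^2$. Since $f(x')\ge\|g'\|^2/4$,

$$E(x)=f(x)-\tfrac12\|g\|^2+\tfrac12\psi^{\mathsf T}(I-A^2)\psi+f(x')\ge f(x)-\tfrac12\|g\|^2+W/4.$$

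We have $g=\Delta-(I-A^2)\psi-Ag'$, and the block matrix $[(I-A^2)^{1/2},\,A]$ has norm one. Thus

$$\|g\|^2\le(\|\Delta\|+\sqrt W)^2\le(\beta+4)\big(\|\Delta\|^2/\beta+W/4\big).$$

Using $\|g\|^2\le2hf(x)$, we conclude that

$$\Phi(x)\ge f(x)-\Big(\frac12-\frac1{6-h}\Big)\|g\|^2\ge\frac{(2-h)(3-h)}{6-h}f(x)\ge\frac\beta4f(x).\qquad\square$$

*Proof of the upper bound in (6).* For $t\ge1$, define

$$\Phi_t(x)=\min_y\Big\{\Phi(y)+\frac{\|x-y\|^2}{2\eta t}\Big\}.$$

A minimizer $y$ for $\Phi_{t+1}(x)$ satisfies $\nabla\Phi(y)=(x-y)/(\eta(t+1))$. Using $Sy$ as a candidate for $\Phi_t(Sx)$ and applying Lemma 3,

$$\Phi_t(Sx)\le\Phi(y)+\frac{\|x-y\|^2}{\eta}\Big(\frac1{2t}-\frac1{(t+1)^2}\Big)\le\Phi_{t+1}(x).$$

The definition also gives $\Phi_{2T}(x+d)\le\Phi_T(x)+\|d\|^2/(2\eta T)$. Combining these facts, on every sample path,

$$\Phi_{2T}(\boldsymbol x_i)\le\Phi_{4T}(\boldsymbol x_{i-3T})+\frac{\|\boldsymbol d_{i,3T}\|^2}{2\eta T}.\tag{19}$$

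We apply (19) at the scales $T_j=2^j\lceil1/\theta\rceil$ for $0\le j<D$, where $D=\lceil\log_2\kappa\rceil$.

At the finest scale, $hT_0\le2$ and $\sqrt f$ is $\sqrt{h/2}$-Lipschitz. Cauchy–Schwarz gives, for every $y$,

$$f(x)\le\Big(\frac4\beta+2\eta hT_0\Big)\Big(\frac\beta4f(y)+\frac{\|x-y\|^2}{4\eta T_0}\Big).$$

Hence $f\le(5/\beta)\Phi_{2T_0}$.

At the coarsest scale, $\Phi_{2T_D}(x)\le\|x\|^2/(4\eta T_D)$. Since $T_D\ge\max\{1,1/q\}$ and $1-\rho=\min\{q,\beta\}$, we have $1-\rho^{3T_D}\ge\beta/4$. The inequality $\|\boldsymbol x_i\|\le\rho^{3T_D}\|\boldsymbol x_{i-3T_D}\|+\|\boldsymbol d_{i,3T_D}\|$ then gives

$$\limsup_i\mathbb E\|\boldsymbol x_i\|^2\le16\beta^{-2}\|m(3T_D)\|^2.$$

Take expectations and upper limits in (19), and sum over the scales. Lemma 2 applies to $T=3T_j$ with $\delta_j=2^{-j-3}$, and $1/(\theta T_j)\le8\delta_j$. Therefore

$$\limsup_i\mathbb Ef(\boldsymbol x_i)\lesssim\beta^{-5}\sum_{j=0}^D\frac{\|m(3T_j)\|^2}{T_j}\lesssim\beta^{-5}\mu^2\bar\sigma^2\sum_{j=0}^D\delta_jV(\delta_j).$$

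The bound follows from (9) and (15). □

### 4.3 Lower bound

Assume $\sigma_v>0$, since otherwise there is nothing to prove. All noises below are independent across nodes and time, and have norm at most $\sigma_v$.

First take $M=1$, $J_k(w)=\lambda_{\max}w^2/2$, and noises $\pm\sigma_v$ with fair signs. Diagonalizing $A$ gives

$$ER^\star\ge\frac{\mu\sigma_v^2}{2N}\sum_j\frac{ha_j^2}{1-(1-h)^2a_j^2}\ge\frac{\mu\sigma_v^2\Gamma}4,\tag{20}$$

because $h\ge\theta$ and $1-(1-h)^2a_j^2\le2(1-(1-\theta)a_j^2)$.

For the remaining scales, the noise will record the time in one block of the estimate. A fixed convex risk can then apply a scheduled force to a second block. We use the following result.

**Interpolation theorem [13].** *Given finitely many triples $(w_r,g_r,F_r)$, there is a convex function $F$ with $L$-Lipschitz gradient satisfying $F(w_r)=F_r$ and $\nabla F(w_r)=g_r$ if and only if, for all $r,r'$,*

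$$F_r-F_{r'}-g_{r'}^{\mathsf T}(w_r-w_{r'})\ge\frac{\|g_r-g_{r'}\|^2}{2L}.$$

*Proof of the lower bound in (6).* Let $\delta_j=576^{-j}/4$ and $\nu_j=\theta\delta_j$. Let $D$ be the largest $j\ge0$ with $\nu_j\ge q$, or zero if there is none. Then $\kappa\delta_D\asymp1$.

Squaring and summing (4) gives $V(\delta)\le(1-\delta)^2V(\delta)+N\Gamma$, so

$$N\Gamma\le V(\delta)\le\frac{N\Gamma}{\delta(2-\delta)}.\tag{21}$$

If $D=0$, the claim follows from (15), (20), and (21). Suppose $D\ge1$, and set $n=\lceil1/\nu_D\rceil$.

*Step 1: the trajectories.* Write an estimate as $w=(z,b)\in\mathbb R^{Nn}\times\mathbb R^D$. Let $e_{\ell,i}$, for $\ell\le N$ and $1\le i\le n$, be the standard basis of the first block. Start at zero and use the noises $\boldsymbol v_{\ell,i}=\pm\sigma_ve_{\ell,i}$ with fair signs. In the first block, prescribe

$$\boldsymbol z_i=A\big((1-\theta/2)\boldsymbol z_{i-1}-\mu\boldsymbol v_i\big).$$

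For $1\le j\le D$, let

$$\chi_j(t)=\min\big\{1,\ \theta\operatorname{dist}\big(t,\ \mathbb R\setminus(1/\nu_{j-1},1/\nu_j)\big)\big\}.$$

These functions are $\theta$-Lipschitz, and at most one is nonzero at any $t$. Put $\zeta=\mu\sigma_v/\sqrt{96\theta}$. For coordinate $j$ of the second block, viewed across the nodes, prescribe

$$g^j_i=\zeta\theta\,\chi_j(n-i)\,p(\delta_j),\qquad b^j_{i+1}=A\big((1-\nu_j)b^j_i+g^j_i\big).$$

Note that $g_0^j=0$. By (11) and (12),

$$0\le b_i^j\le\zeta Gu(\delta_j),\qquad p_k(\delta_j)^2\le\gamma_k,\qquad p_k(\delta_j)\,(Gu(\delta_j))_k\le\gamma_k.\tag{22}$$

Let $b_{k,i},g_{k,i}\in\mathbb R^D$ collect these coordinates at node $k$.

*Step 2: the risks.* We claim that there is a convex $F_k$ with $(\theta/2)$-Lipschitz gradient such that, for all $0\le i\le n$ and every possible value $z$ of $\boldsymbol z_{k,i}$,

$$F_k(z,b_{k,i})=\frac\theta8\|z\|^2-g_{k,i}^{\mathsf T}b_{k,i},\qquad\nabla F_k(z,b_{k,i})=\Big(\frac\theta4z,\,-g_{k,i}\Big).$$

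For values $z,z'$ at times $i,i'$, the interpolation condition reads

$$(g_{k,i}-g_{k,i'})^{\mathsf T}b_{k,i}+\frac{\|g_{k,i}-g_{k,i'}\|^2}\theta\le\frac\theta{16}\|z-z'\|^2.\tag{23}$$

Let $r=|i-i'|$ and $\omega=\min\{1,\theta r\}$. At most one coordinate contributes positively to the inner product, and at most two contribute to the squared norm. By (22), the left side of (23) is at most

$$3\zeta^2\theta\gamma_k\omega=\mu^2\sigma_v^2\gamma_k\omega/32.$$

For the right side, consider the coordinates excited between the two times. They vanish in the earlier vector, and their absolute values in the later vector do not depend on the signs. Hence

$$\|z-z'\|^2\ge\mu^2\sigma_v^2\sum_{t=1}^r(1-\theta/2)^{2t-2}(A^{2t})_{kk}\ge\frac{\mu^2\sigma_v^2\gamma_k}\theta\big(1-(1-\theta)^r\big)\ge\frac{\mu^2\sigma_v^2\gamma_k\omega}{2\theta}.$$

The middle inequality uses $(1-\theta/2)^2\ge1-\theta$ and the fact that $(A^{2t})_{kk}$ is nonincreasing in $t$. This proves (23).

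The data at time zero give $F_k(0)=0$ and $\nabla F_k(0)=0$, so $F_k\ge0$. Define

$$\mu J_k(z,b)=\frac\theta8\|z\|^2+\frac12\sum_{j=1}^D\nu_j(b^j)^2+F_k(z,b).$$

Since $q\le\nu_j\le\theta/4$, these risks are $\lambda_{\min}$-strongly convex, have $\lambda_{\max}$-Lipschitz gradients, and are minimized at zero. By induction, Algorithm 1 follows the prescribed trajectories. Consequently, for every choice of signs,

$$\mu N\,ER(n)\ge\frac\theta2\sum_{j=1}^D\delta_j\|b_n^j\|^2.\tag{24}$$

*Step 3: the value at time $n$.* Fix $j\ge1$ and write $p=p(\delta_j)$. By (11),

$$u(\delta_j)\le p+\theta\sum_{t\ge1}(1-\nu_j)^{t-1}A^tp.$$

Split the right side into three parts, with $t_j=\lfloor1/\nu_j-1/\theta\rfloor$.

- For $t<1/\nu_{j-1}+1/\theta$, we have $\nu_{j-1}t\le5/4$, so $(1-\delta_{j-1})(1-\nu_{j-1})^{t-1}\ge(3/4)^6>1/6$. By (11) and (14), these terms together with $p$ total at most $6R_{\delta_{j-1}}p\le6u(\delta_{j-1})$.
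- The terms with $t>t_j$ sum to $(1-\nu_j)^{t_j}A^{t_j}Gu(\delta_j)$. Since $\nu_jt_j\ge1-2\delta_j$, this has norm at most $\|u(\delta_j)\|/2$.
- The remaining terms have $\chi_j(t)=1$, so their sum is at most $b_n^j/\zeta$.

Thus $\|u(\delta_j)\|\le12\|u(\delta_{j-1})\|+2\|b_n^j\|/\zeta$. Squaring and using $\delta_{j-1}=576\delta_j$ gives

$$\delta_jV(\delta_j)\le\tfrac12\delta_{j-1}V(\delta_{j-1})+8\delta_j\|b_n^j\|^2/\zeta^2.$$

Summing over $j$ and applying (21) and (24),

$$\sum_{j=0}^D\delta_jV(\delta_j)\le2N\Gamma+\frac{3072\,N}{\mu\sigma_v^2}\,ER(n).\tag{25}$$

*Step 4: smoothness and steady state.* Convolve $F_k$ with a smooth probability density of small support, and subtract its tangent plane at zero. This preserves convexity, the Lipschitz constant of the gradient, and the minimizer. The gradient changes uniformly by an arbitrarily small amount, and so does $ER(n)$. The risks now satisfy Assumption 1.

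Repeat the $n$-step noise pattern with fresh signs, separating the repetitions by noiseless pauses whose lengths tend to infinity. Since $S$ is a strict contraction and the noise is bounded, the states at the starts of the repetitions tend to zero uniformly. The expected excess risks at their ends therefore tend to $\mathbb E\,ER(n)$. Hence $ER^\star\ge\mathbb E\,ER(n)$, and (15), (20), and (25) give the claim. □

The noise law in this construction varies with time, which Assumption 2 permits and the convergent-covariance assumption of [3] excludes. It can also be written as a fixed function of the current estimate, as in the notation of [1]. To do so, append a noiseless coordinate with cost $\lambda_{\min}w^2/2$ and initial value one; its value $(1-q)^i$ determines $i$.

*Completion of the proof of Theorem 1.* If $\mu\le\mu_{\max}/2$, then $h\le1$ and $\mu^2\alpha\le q-q^2\le(1-\rho^2)/2$. Thus $\bar\sigma^2\le2\sigma_v^2$, and (7) follows from (6).

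Integrating (21) gives (8). When all $\gamma_k$ are equal, the solution of (4) is constant across the nodes and attains the upper bound in (21).

Assumption 3 was used only in (17). Without it, Jensen's inequality gives (17) with $(A^{2t})_{kk}$ replaced by one, so the upper bound holds with every $\gamma_k=1$. For the lower bound, give all nodes the same risk and the same noise, taken from the construction for $N=1$. □

## 5 Examples

**Regular networks.** If the weighted network is vertex-transitive, all $\gamma_k$ agree. Then $ER^\star\asymp\mu\sigma_v^2\Gamma\ln(2\kappa)$ for $\mu\le\mu_{\max}/2$. On a ring with weights $1/3$, the standard estimate $(A^{2t})_{kk}\asymp1/N+t^{-1/2}$ gives

$$ER^\star\asymp\mu\sigma_v^2\Big(\frac1N+\sqrt{\mu\lambda_{\max}}\Big)\ln(2\kappa).$$

In the worst case, the ring therefore achieves an $N$-fold gain exactly when $\mu\lambda_{\max}\lesssim N^{-2}$.

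**An irregular network without the logarithm.** Let $\alpha=0$ and $\mu=1/\lambda_{\max}$, so that $G=A$, and let $N$ be a perfect square. Set $d_k=1/2$ at $\sqrt N$ nodes and $d_k=0$ elsewhere. Take

$$A=\operatorname{diag}(d)+\frac{(\mathbb 1-d)(\mathbb 1-d)^{\mathsf T}}{N-\sqrt N/2}.$$

Then $\gamma_k\in[1/4,1]$ at the first group of nodes and $\gamma_k\le2/N$ elsewhere. In particular, $\Gamma\ge1/(4\sqrt N)$. By interlacing, $a_2,\dots,a_N\in[0,1/2]$. Since $u=R_\delta p$ and $p_k\le\sqrt{\gamma_k}$,

$$V(\delta)\le\frac{(\sum_k\sqrt{\gamma_k})^2}{N\delta^2}+4N\Gamma\le\frac6{\delta^2}+4N\Gamma.$$

For $\kappa\le\sqrt N$, it follows that $\Lambda\le12\kappa/N+4\Gamma\le52\Gamma$. Thus $ER^\star\asymp\mu\sigma_v^2\Gamma$ even when $\kappa=\sqrt N\to\infty$. The condition number and the effective number of neighbors together do not determine the worst case; the finer information in (4) is needed.

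**A directed ring.** Let $\boldsymbol w_{k,i}=\boldsymbol\psi_{k-1,i}$, with indices modulo $N$. These weights are doubly stochastic but not symmetric. Take $M=N$, and let $J_k$ be quadratic with curvature $\lambda_{\max}$ along $e_k$ and $\lambda_{\min}$ along the other coordinates.

Start at zero. For $1\le t<N$, let node $k-t$ receive the noise $\pm\sigma_ve_k$ at time $N-t$, with independent fair signs. This noise sees only the curvature $\lambda_{\min}$ until it reaches node $k$, so

$$\mathbb E\,ER(N-1)=\frac{\lambda_{\max}\mu^2\sigma_v^2}2\sum_{t=0}^{N-2}(1-q)^{2t}\ \xrightarrow[N\to\infty]{}\ \frac{\kappa\mu\sigma_v^2}{2(2-q)}.$$

Repeating the pattern as in Step 4 carries this value to the upper limit. The linear dependence on $\kappa$ in [1] therefore cannot be improved uniformly over directed networks. The limit also exceeds $\kappa\mu\sigma_v^2/4$, so the constant stated in [1] should be read to first order in $\mu$.
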